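# The Complexity of Computing the Discrete Log-Concave Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of computing the maximum likelihood estimator of an extendible log-concave distribution on $\mathbb Z^d$, to within $\varepsilon$ in average log-likelihood, from a frequency table of $L$ bits. For fixed $d$, time polynomial in $L$ and $\log(1/\varepsilon)$ suffices. For general $d$, a randomized algorithm takes time $\{\log(d+2)\}^{O(d)}\,\mathrm{poly}(L,1/\varepsilon)$. For data of bounded range, quasi-polynomial time suffices in every dimension. We also prove worst-case lower bounds. Unlike its continuous counterpart, the problem is NP-hard, even for $\varepsilon=d/100$. Under the exponential time hypothesis, the degree of the first polynomial must grow at least linearly with $d$, the dependence on $d$ in the second bound must be exponential, and the complexity for data in $\{0,1,2\}^d$ and fixed $\varepsilon$ is $L^{\Theta(\log L)}$.

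*Key words and phrases:* Computational complexity, integer programming, log-concave, maximum likelihood estimation, probability mass function estimation.

## 1. Introduction

A probability mass function (PMF) $p$ on $\mathbb Z^d$ is extendible log-concave (eLC) if $-\log p$ is the restriction of a closed convex function on $\mathbb R^d$. Jankowski and Tian (2018) proposed this class as a model for multivariate counts, extending the univariate model of Balabdaoui et al. (2013). They proved that the maximum likelihood estimator (MLE) is consistent, and computed it by adapting the subgradient method of Cule, Samworth and Stewart (2010). Each step of their algorithm triangulates the convex hull of the data and visits all of its lattice points. The number of these points can be exponential in the length of the input, even when $d=1$.

For log-concave densities, Axelrod et al. (2019) gave a randomized algorithm whose running time is polynomial in the sample size, the dimension and $1/\varepsilon$. Their method does not transfer, because lattice sums need not resemble integrals. For $d\ge2$, the extension of an eLC PMF can have an arbitrarily large integral (arXiv:2612.09896; see also Brazitikos and Pafis (2026)). We know of no earlier polynomial time algorithm, and no hardness result, for the multivariate eLC MLE.

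Here we give both. The table summarizes the results. In it, $L$ is the length of the input, $\varepsilon$ is the error in average log-likelihood, and ETH is the exponential time hypothesis.

| Setting | Sufficient | Impossible under ETH |
|---|---|---|
| $d$ fixed | $\mathrm{poly}(L,\log\frac1\varepsilon)$ | a polynomial of degree $cd$, for large $d$ |
| $d$ arbitrary | $\{\log(d+2)\}^{O(d)}\mathrm{poly}(L,\frac1\varepsilon)$, randomized | $2^{o(d)}\mathrm{poly}(L)$, even for $\varepsilon=d/100$ |
| data in $\{0,\dots,R\}^d$, $R\ge2$ fixed | $L^{O(\log L)}\mathrm{poly}(\log\frac1\varepsilon)$ | $L^{o(\log L)}$, even for $\varepsilon=c(\log d)^2$ |

For binary data the MLE is the empirical PMF. Thus, under ETH, allowing a third value produces a problem that is neither polynomial nor NP-hard. For unrestricted data, the lattice analogue of the theorem of Axelrod et al. holds if and only if NP $\subseteq$ BPP.

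Section 2 defines the problem. Section 3 presents the algorithms and Section 4 the lower bounds, together with the sources of the ideas used. Background results and proofs are in the Appendices.

## 2. The estimator and the computational problem

The input is a list of distinct points $z_1,\dots,z_m\in\mathbb Z^d$ with positive counts $n_1,\dots,n_m$. Put $n=\sum n_i$ and $w_i=n_i/n$. An integer $a$ occupies $1+\lceil\log_2(|a|+1)\rceil$ bits, and $L$ is the total over all coordinates and counts. Let
$$P=\mathrm{conv}\{z_1,\dots,z_m\},\qquad S=P\cap\mathbb Z^d,\qquad R=\max_{i,j}\|z_i-z_j\|_\infty .$$
Then $m,d\le L$ and $n,|S|\le2^L$. The MLE $\widehat p$ is the maximizer of $\ell(p)=\sum w_i\log p(z_i)$ over eLC PMFs. It exists and is unique (Jankowski and Tian (2018)).

For $y\in\mathbb R^m$ and $x\in P$, the tent function is
$$t_y(x)=\max\Big\{\langle\lambda,y\rangle:\ \lambda\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iz_i=x\Big\}.\tag{1}$$
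It can be evaluated by linear programming. Define
$$Z(y)=\sum_{z\in S}e^{t_y(z)},\qquad q_y(z)=\frac{e^{t_y(z)}}{Z(y)}\quad(z\in S),\qquad F(y)=\log Z(y)-\langle w,y\rangle .$$
Each $q_y$ is eLC. The function $F$ is a normalized form of the criterion of Jankowski and Tian, and parts 1 and 2 below are essentially theirs.

**Lemma 2.1.**

1. *$F$ is convex, and $\ell(q_y)\ge-F(y)$.*
2. *Let $y^*_i=\log\widehat p(z_i)$. Then $\widehat p=q_{y^*}$, $\min F=F(y^*)=-\ell(\widehat p)\le\log|S|$, and $y^*\in[-nL,0]^m$.*
3. *For all $y$, $\sum_S\widehat p\log(\widehat p/q_y)\le\ell(\widehat p)-\ell(q_y)$.*

**Definition 2.1.** A rational vector $y$ is an *$\varepsilon$-solution* if $\ell(q_y)\ge\ell(\widehat p)-\varepsilon$.

By Lemma 2.1, any rational $y$ with $F(y)\le\min F+\varepsilon$ is an $\varepsilon$-solution. Every $\varepsilon$-solution approximates the MLE to within $\varepsilon$ in Kullback–Leibler divergence. The definition does not ask for the normalizing constant $Z(y)$. Our algorithms supply it, and our lower bounds hold without it.

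## 3. Algorithms

In this section $0<\varepsilon,\beta\le1/2$.

### 3.1 Fixed dimension

**Theorem 3.1.** *For each fixed $d$, a deterministic algorithm finds an $\varepsilon$-solution $y$, and $\log Z(y)$ to within $\varepsilon$, in time polynomial in $L$ and $\log(1/\varepsilon)$.*

The proof replaces the exponential by a polynomial on each cell of the tent, and sums it by the method of Barvinok (1994).

### 3.2 Arbitrary dimension

The degree of the polynomial in Theorem 3.1 grows with $d$. The next algorithm avoids this by never constructing the cells of the tent. Let $\mathrm{IP}_k$ denote the problem of deciding whether a bounded rational system $Ax+B\lambda\le c$ has a solution with $x\in\mathbb Z^k$ and $\lambda$ real.

**Theorem 3.2.** *A randomized algorithm finds, with probability at least $1-\beta$, an $\varepsilon$-solution $y$ and $\log Z(y)$ to within $\varepsilon$. It uses $\mathrm{poly}(L,1/\varepsilon,\log(1/\beta))$ operations and calls to $\mathrm{IP}_{d+1}$, where the polynomial does not depend on $d$. Its total running time is*
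$$\{\log(d+2)\}^{O(d)}\,\mathrm{poly}(L,1/\varepsilon,\log(1/\beta)).$$
*In the same time one can sample from a law within total variation distance $\varepsilon$ of $q_y$.*

In particular, the time is polynomial in $n$, $L$ and $1/\varepsilon$ whenever $n\ge\{\log(d+2)\}^d$.

The proof uses two lemmas. The first follows the hashing method of Stockmeyer (1985), in the form used by Bar-Yossef et al. (2002). The hash function is chosen so that it costs only one additional integer variable. The second uses the reduction from sampling to counting of Jerrum, Valiant and Vazirani (1986).

**Lemma 3.1.** *Let $T$ be the set of $x\in\mathbb Z^d$ that are feasible for a given instance of $\mathrm{IP}_d$, and let $0<\eta\le1$. With probability at least $1-\beta$, one can estimate $|T|$ to within a factor $e^{\eta}$. The number of operations and of calls to $\mathrm{IP}_{d+1}$ is polynomial in the size of the instance, $1/\eta$ and $\log(1/\beta)$.*

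**Lemma 3.2.** *Let $y$ be rational and $0<\eta\le1$. One can*

1. *estimate $\log Z(y)$ to within $\eta$, with probability at least $1-\beta$;*
2. *draw a point whose law is within total variation distance $\beta$ of a PMF $\pi$ satisfying $\pi\le e^\eta q_y$.*

*The number of operations and of calls to $\mathrm{IP}_{d+1}$ is polynomial in $L$, the size of $y$, $1/\eta$ and $\log(1/\beta)$.*

As in Axelrod et al. (2019), samples from $q_y$ give stochastic subgradients of $F$. Here the entries of $y^*$ may be exponentially large in $L$, so the usual bounds for stochastic gradient descent do not suffice. We use the sampled subgradients as cuts in the ellipsoid method. A likelihood ratio inequality controls the error of each cut, whatever the distance to $y^*$.

### 3.3 Data of bounded range

If $R\le1$, the points of $S$ are vertices of a unit cube, and $\widehat p$ is the empirical PMF.

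**Theorem 3.3.** *A deterministic algorithm finds an $\varepsilon$-solution $y$, and $\log Z(y)$ to within $\varepsilon$, in time $m^{O(R^2\log 2d)}\,\mathrm{poly}(L,\log(1/\varepsilon))$.*

This follows from the bound $|S|\le m^{O(R^2\log 2d)}$, which Bhargava, Saraf and Volkovich (2020) proved for Newton polytopes. We repeat their short argument, since it also lists $S$.

## 4. Lower bounds

The ETH states that, for some $\gamma>0$, satisfiability of 3-CNF formulas with $a$ variables cannot be decided in time $O(2^{\gamma a})$. Equivalently, $a$ may be replaced by the total number of variables and clauses (Impagliazzo, Paturi and Zane (2001)). Hardness refers to Turing reductions.

We state the bounds for deterministic algorithms. Each reduction makes polynomially many calls. Under the randomized forms of the hypotheses, the bounds therefore also apply to algorithms whose failure probability can be reduced to $\beta$ at a cost polynomial in $1/\beta$.

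All three bounds use the fact that an approximate MLE can count lattice points. The idea of obtaining counts from entropy optimization by the ellipsoid method appears in Singh and Vishnoi (2014).

**Proposition 4.1.** *Let $z_1,\dots,z_m\in\mathbb Z^d$ be distinct points of total size $L$, and put $H=\log|S|$. Let $\varepsilon>0$ and $0<\delta\le1$ be rational, and let $N\ge1$ be an integer. Given an algorithm for $\varepsilon$-solutions, one can compute $v$ with*
$$H-\delta\le v\le(1+m/N)\,(H+6\varepsilon+6\sqrt\varepsilon).$$
*The reduction is polynomial in $L$ and the sizes of $\varepsilon,\delta,N$. Every data set that it uses has at most $2(N+m)$ observations, located at $(z_1,0),\dots,(z_m,0),(z_1,1)\in\mathbb Z^{d+1}$.*

**Theorem 4.1.** *Finding a $(d/100)$-solution is NP-hard, even when $n\le4d$ and $R\le d$. Under ETH it cannot be done in time $2^{o(d)}\mathrm{poly}(L)$.*

Sebő (1999) showed that it is NP-hard to detect a lattice point other than the vertices in a lattice simplex. Theorem 4.1 uses lattice polytopes with an exponential gap in the number of such points. Together with Theorem 3.2, it gives the following.

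**Corollary 4.1.** *An algorithm that finds an $\varepsilon$-solution with probability at least $1-\beta$, in time $\mathrm{poly}(L,1/\varepsilon,1/\beta)$ for all $d$, exists if and only if* NP $\subseteq$ BPP.

The next result shows that the quasi-polynomial bound of Theorem 3.3 is optimal for every fixed $R\ge2$.

**Theorem 4.2.** *Assume ETH. There is a $c>0$ such that no algorithm finds a $c(\log d)^2$-solution for data in $\{0,1,2\}^d$ in time $L^{o(\log L)}$, even when $n\le4d$.*

Bhargava, Saraf and Volkovich (2020) show that subspaces over $\mathbb F_2$ give many lattice points in the convex hull of the rows of a Hadamard matrix. We delete rows and add coordinates so that the large subspaces that remain encode satisfying assignments.

Finally, the accuracy of Theorem 3.1 cannot be combined with the dependence on $d$ in Theorem 3.2.

**Theorem 4.3.** *Unless* FPT = W[1]*, no algorithm finds $\varepsilon$-solutions in time $f(d)\,\mathrm{poly}(L,\log(1/\varepsilon))$ with $f$ computable. Under ETH there is a $c>0$ such that, for every sufficiently large fixed $d$, none does so in time $O(\{L+\log(1/\varepsilon)\}^{cd})$.*

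This theorem, unlike the preceding two, uses the binary encoding of the counts. Its proof detects a degenerate position from differences of exact volumes. Related devices occur in Dyer and Frieze (1988) and Erickson (1999).

## 5. Discussion

Our lower bounds concern worst-case data. We do not claim that they hold for typical samples from an eLC distribution. We have not implemented the algorithms, and their polynomial factors are large.

Two gaps remain. One lies between $2^{\Omega(d)}$ and $\{\log(d+2)\}^{O(d)}$; by Theorem 3.2, a single exponential algorithm for $\mathrm{IP}_d$ would close it. The other concerns the dependence on $R$ in Theorem 3.3, which we have not shown to be optimal.

# Appendices

## A Appendix: some background from convex and integer optimization

**Theorem A.1** (Barvinok (1994); De Loera et al. (2006, Section 3)). *Fix $d$. Let $Q\subset\mathbb R^d$ be a polytope given by rational inequalities, and let $f$ be a rational polynomial. Then $\sum_{z\in Q\cap\mathbb Z^d}f(z)$ can be computed in time polynomial in the sizes of $Q$ and $f$ and the degree of $f$.*

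**Theorem A.2** (Grötschel, Lovász and Schrijver (1988, Theorem 4.3.13)). *Let $f:\mathbb R^m\to\mathbb R$ be convex, and given by an oracle that evaluates it at rational points to any requested precision. For $r\ge1$, a rational $y$ with $f(y)\le\min_{[-r,r]^m}f+\varepsilon$ can be found in oracle time polynomial in $m$ and $\log(r/\varepsilon)$.*

**Theorem A.3** (the central-cut ellipsoid method; Grötschel, Lovász and Schrijver (1988, Theorem 3.2.1 and its proof)). *Let $r\ge1>\rho>0$. There is a procedure that proposes rational points $x_1,\dots,x_J\in\mathbb R^m$, and receives an arbitrary rational vector $g_s$ after proposing $x_s$, with the following property. For every $x\in[-r,r]^m$, there is an $s$ with*
$$\langle g_s,x-x_s\rangle\ge-\rho\|g_s\|_1 .$$
*The number $J$ and the sizes of the $x_s$ are polynomial in $m$ and $\log(2r/\rho)$. The work is polynomial in these quantities and the sizes of the $g_s$.*

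To obtain this form, stop if some $g_s=0$. Otherwise, if the inequality failed for every $s$, the cube $x+[-\rho,\rho]^m$ would survive every cut. This is impossible once the volume of the ellipsoid is less than $(2\rho)^m$.

**Theorem A.4** (Reis and Rothvoss (2023), improving on Lenstra (1983) and later work). *A randomized algorithm solves $\mathrm{IP}_k$, with error probability at most $1/3$, in time $\{\log(k+2)\}^{O(k)}$ times a polynomial in the input size.*

Their algorithm applies to a convex body with a separation oracle. Here the body is the projection of the feasible set onto the $x$ coordinates, thickened by an exponentially small amount that adds no lattice points. Linear programming provides the oracle.

## B Appendix: Proofs

### B.1 Proofs from Section 2

*Proof of Lemma 2.1.* By (1), $t_y(z)$ is a maximum of linear functions of $y$. Hence $\log Z$ is convex. Since $t_y(z_i)\ge y_i$, we have $\ell(q_y)\ge-F(y)$.

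A concave extension of $\log\widehat p$ dominates $t_{y^*}$ on $P$, so $Z(y^*)\le1$. Therefore, for all $y$,
$$F(y^*)=\log Z(y^*)-\ell(\widehat p)\le-\ell(\widehat p)\le-\ell(q_y)\le F(y).$$
Taking $y=y^*$ gives $Z(y^*)=1$, and hence $\widehat p=q_{y^*}$. Taking $y=0$ gives $\sum w_i|y_i^*|\le\log|S|\le L$. This proves part 2.

For $s\in[0,1]$, the PMF $p_s\propto\widehat p^{\,1-s}q_y^s$ is eLC, so $\ell(p_s)\le\ell(p_0)$. The derivative of $\ell(p_s)$ at zero equals $\ell(q_y)-\ell(\widehat p)+\sum_S\widehat p\log(\widehat p/q_y)$. It is nonpositive, which proves part 3. □

### B.2 Proofs from Section 3

*Proof of Theorem 3.1.* By Lemma 2.1 and Theorem A.2, it is enough to evaluate $Z(y)$ with relative error $2^{-b}$, in time polynomial in $L$, $b$ and the size of $y$. After subtracting a constant, assume $\max y_i=0$. Then $t_y\le0$ and $Z(y)\ge1$.

Since $d$ is fixed, we can compute in polynomial time an inequality description of
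$$\mathrm{conv}\{(z_i,y_i):i\le m\}+\{0\}\times(-\infty,0].$$
This gives inequalities for $P$, and rational affine functions $a_1,a_2,\dots$ with $t_y=\min_ja_j$ on $P$.

Put $B=L+b+1$. Let $S_j$ consist of those $z\in S$ for which $j$ is the first index attaining the minimum and $a_j(z)\ge-B$. On lattice points, a strict rational inequality can be made non-strict by clearing denominators. Thus $S_j$ is the set of lattice points of an explicit rational polytope. The $S_j$ are disjoint, and each point of $S$ outside their union contributes at most $e^{-B}$ to $Z(y)$.

Let $E$ be the Taylor polynomial of the exponential of degree $D=8B$. On $[-B,0]$ its error is at most
$$\frac{B^{D+1}}{(D+1)!}\le\Big(\frac{eB}{D+1}\Big)^{D+1}\le e^{-B}.$$
Hence $\sum_j\sum_{z\in S_j}E(a_j(z))$ differs from $Z(y)$ by at most $2^Le^{-B}\le2^{-b}$. Theorem A.1 computes this sum in polynomial time. □

*Proof of Lemma 3.1.* Put $\theta=\eta/8$ and $K=\lceil16/\theta^2\rceil$. The set $T$ lies in a box $[-M,M]^d$ with $\log M$ polynomially bounded. Find a prime $\nu\ge(2M+1)^d$ of polynomial size, which takes randomized polynomial time. Choose $a\in\{0,\dots,\nu-1\}^d$ and $b\in\{0,\dots,\nu-1\}$ uniformly.

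The residues $h(z)=(\langle a,z\rangle+b)\bmod\nu$, for $z\in T$, are uniform and pairwise independent. For an integer $0\le u\le\nu$, the set $T_u=\{z\in T:h(z)<u\}$ is described by adding one integer variable $s$ and the constraint
$$0\le\langle a,z\rangle+b-\nu s\le u-1 .$$
We can compute $\min(|T_u|,K)$ with polynomially many calls to $\mathrm{IP}_{d+1}$. To do so, bisect the box in depth-first order, discard empty parts, and stop after finding $K$ points.

If $|T|=|T_\nu|<K$, this gives the exact count. Otherwise, use bisection on $u$ to find $U=\min\{u:|T_u|\ge K\}$, and return $K\nu/U$.

Let $u_0=K\nu/|T|\ge K$. The variable $|T_u|$ has mean $Ku/u_0$ and variance at most its mean. Apply Chebyshev's inequality at $\lfloor(1-\theta)u_0\rfloor$, and also at $\lceil(1+\theta)u_0\rceil$ if this is less than $\nu$. Except with probability $(2+\theta)/(\theta^2K)<1/4$, we obtain
$$(1-\theta)u_0<U\le(1+\theta)u_0+1\le(1+2\theta)u_0 .$$
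The estimate is then within a factor $e^\eta$ of $|T|$. The median of $O(\log(1/\beta))$ repetitions has the required reliability. □

*Proof of Lemma 3.2.* Assume $\max y_i=0$, and put $\theta=\eta/8$. Choose $J=O(\{L+\log(1/\theta)\}/\theta)$ with $e^{-J\theta}\le\theta2^{-L}$. For $0\le j\le J$, set
$$T_j=\{z\in S:t_y(z)\ge-j\theta\},\qquad a_j=e^{-j\theta}-e^{-(j+1)\theta},$$
and let $g=\sum_ja_j1_{T_j}$. By (1), Lemma 3.1 applies to $T_j$ and to its intersection with any box. Telescoping gives
$$e^{-\theta}e^{t_y}-\theta2^{-L}\le g\le e^{t_y}\quad\text{on }S.$$
Since $Z(y)\ge1$, the sum $G=\sum_Sg=\sum_ja_j|T_j|$ satisfies $e^{-3\theta}Z(y)\le G\le Z(y)$. Estimates $N_j$ of $|T_j|$, each within a factor $e^\theta$, therefore give part 1.

To sample, choose $j$ with probability proportional to $a_jN_j$. Then repeatedly halve the bounding box of the data. At each step, choose a half with probability proportional to an estimate of the number of points of $T_j$ in it, accurate to a factor $e^{\theta/L}$. After at most $L$ steps a single point remains.

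Consider the idealized procedure in which arithmetic is exact and every inaccurate estimate is replaced by the true count. Its law $\pi$ satisfies
$$\pi(z)\le\sum_{j:\,z\in T_j}e^{2\theta}\frac{a_j|T_j|}{G}\cdot\frac{e^{2\theta}}{|T_j|}=e^{4\theta}\frac{g(z)}G\le e^{7\theta}q_y(z).$$
Make the total failure probability of the estimates at most $\beta/2$, and the total rounding error in the selection probabilities at most $\beta/2$. The actual law is then within $\beta$ of $\pi$. □

*Proof of Theorem 3.2.* Put $\eta=\varepsilon/6$. Run the procedure of Theorem A.3 with $r=nL$ and $\rho=\eta$. Let $J$ bound its number of steps, and let $K=\lceil\eta^{-1}\log(3J/\beta)\rceil$.

When it proposes $y_s$, draw $X_1,\dots,X_K$ by Lemma 3.2. Let $\lambda(X_j)$ attain the maximum in (1) for $y=y_s$ and $x=X_j$, and answer
$$g_s=\frac1K\sum_{j=1}^K\lambda(X_j)-w .$$
Note that $\|g_s\|_1\le2$. We allow total variation error $\beta/(3JK)$ in each draw. At a cost of $\beta/3$ in probability, we may then assume that each $X_j$ has, given the past, a law bounded by $e^\eta q_{y_s}$.

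The vector $\lambda(X_j)$ is also feasible in (1) for $y^*$. Hence
$$\langle\lambda(X_j),y^*-y_s\rangle\le t_{y^*}(X_j)-t_{y_s}(X_j)=\log\frac{\widehat p(X_j)}{q_{y_s}(X_j)}+\log\frac{Z(y^*)}{Z(y_s)} .$$
Averaging over $j$, we find that
$$\langle g_s,y^*-y_s\rangle\le F(y^*)-F(y_s)+\frac1K\log\Lambda_s,\qquad\Lambda_s=\prod_{j=1}^K\frac{\widehat p(X_j)}{q_{y_s}(X_j)} .\tag{2}$$
Each factor of $\Lambda_s$ has conditional mean at most $e^\eta$. By Markov's inequality,
$$\Pr(\Lambda_s>e^{2\eta K})\le e^{-\eta K}\le\beta/(3J).$$
Thus, except with probability $\beta/3$, the last term in (2) is at most $2\eta$ for all $s$.

By Theorem A.3, the left side of (2) is at least $-2\eta$ for some $s$. For this $s$, we have $F(y_s)\le F(y^*)+4\eta$. Estimate every $F(y_s)$ to within $\eta$, with total failure probability $\beta/3$, and return the point with the least estimate. Its value is at most $F(y^*)+6\eta$, as required.

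The running time follows from Theorem A.4, after repeating each call to make its error negligible. The sampling statement follows from Lemma 3.2, since $\pi\le e^\eta q_y$ implies that $\pi$ is within total variation distance $\eta$ of $q_y$. □

*Proof of Theorem 3.3.* We may assume $m\ge2$. Let $x=\sum\lambda_iz_i\in S$, where $\lambda$ is a probability vector, and let $k=\lfloor2R^2\log2d\rfloor+1$. Average $k$ independent draws from the law that gives mass $\lambda_i$ to $z_i$. By Hoeffding's inequality, the probability that some coordinate of the average differs from that of $x$ by at least $1/2$ is at most $2d\,e^{-k/(2R^2)}<1$.

Every point of $S$ is therefore obtained by rounding an average of $k$ data points. List these at most $m^k$ roundings, remove repetitions, and test membership in $P$ by linear programming. Now $Z(y)$ can be summed directly, and Theorem A.2 applies. □

### B.3 Proofs from Section 4

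*Proof of Proposition 4.1.* Write $\Delta=6\varepsilon+6\sqrt\varepsilon$.

*Step 1.* We show that, for any rational probability vector $u$, one call produces a vector $\widetilde y$ with
$$Z(\widetilde y)\le1,\qquad-\langle u,\widetilde y\rangle\le(1+m/N)(H+\Delta),\qquad-(N+m)(H+\Delta)\le\widetilde y_i\le0 .\tag{3}$$

Put $n_i=\lfloor Nu_i\rfloor+1$, and define $n$, $w$, $\ell$ and $\widehat p$ from these counts. Then $n\le N+m$ and $u_i\le(1+m/N)w_i$. Give $(z_i,0)$ the count $n_i$, and give the apex $(z_1,1)$ the count $n$. The lattice points of the resulting pyramid are $S\times\{0\}$ and the apex.

Consider heights $y$ on the base and $a$ at the apex, and put $\tau=a-\log Z(y)$. The corresponding PMF gives the apex mass $e^\tau/(1+e^\tau)$, and its conditional law on the base is $q_y$. Its average log-likelihood is therefore
$$\tfrac12\ell(q_y)-\log2-\log\cosh(\tau/2).$$
The maximum is $\frac12\ell(\widehat p)-\log2$. Hence an $\varepsilon$-solution $(y,a)$ satisfies
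$$\ell(q_y)\ge\ell(\widehat p)-2\varepsilon\ge-H-2\varepsilon,\qquad|\tau|\le2\,\mathrm{arcosh}(e^\varepsilon)\le2\varepsilon+2\sqrt{2\varepsilon}.$$

Choose a rational $\kappa$ between $2\varepsilon+2\sqrt{2\varepsilon}$ and $2\varepsilon+3\sqrt\varepsilon$, and compute
$$\widetilde y_i=t_y(z_i)-a-\kappa=\log q_y(z_i)-\tau-\kappa .$$
Then $t_{\widetilde y}=t_y-a-\kappa$. Thus $Z(\widetilde y)=e^{-\tau-\kappa}\le1$, and so $\widetilde y\le0$. Also,
$$-\langle w,\widetilde y\rangle\le H+2\varepsilon+2\kappa\le H+\Delta .$$
This proves (3).

*Step 2.* For each $z\in S$, choose a probability vector $\lambda(z)$ with $\sum\lambda_i(z)z_i=z$. Let $u^*$ be the average of these vectors; it is used only in the analysis. Whenever $Z(\widetilde y)\le1$, Jensen's inequality gives
$$\langle u^*,\widetilde y\rangle\le\frac1{|S|}\sum_{z\in S}t_{\widetilde y}(z)\le\log\frac{Z(\widetilde y)}{|S|}\le-H .\tag{4}$$

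Choose an integer $B\ge m(N+m)(L+\Delta)$ of polynomial size. Put $\rho=\delta/(3B)$ and $x^*=u^*+2\rho\mathbf 1$. Run the procedure of Theorem A.3 with $r=2$, and answer its proposals as follows.

- If some coordinate $x_{s,i}$ is nonpositive, answer $g_s=-e_i$. Then $\langle g_s,x^*-x_s\rangle\le-2\rho\|g_s\|_1$.
- Otherwise apply Step 1 to $u=x_s/\|x_s\|_1$. Record $v_s=-\langle u,\widetilde y\rangle$, and answer $g_s=\widetilde y+v_s\mathbf 1$. Then $\langle g_s,x_s\rangle=0$, and $\|g_s\|_1\le B$ by (3). By (4), $\langle g_s,x^*-x_s\rangle\le v_s-H+2\rho B$.

The index $s$ that Theorem A.3 provides for $x^*$ must be of the second kind. It satisfies $v_s\ge H-3\rho B=H-\delta$. Hence $v=\max_sv_s$ obeys the lower bound, and (3) gives the upper bound. □

*Proof of Theorem 4.1.* We reduce from one-in-three satisfiability, in which each clause has three literals and exactly one must be true. The reduction of Schaefer (1978) from 3-CNF satisfiability to this problem increases the numbers of variables and clauses only linearly.

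Take an instance with $a$ variables and $b$ clauses. Add unused variables until there are $k=2(a+b)$. Identify literals with pairs $(j,e)\in\{1,\dots,k\}\times\{0,1\}$. To the pair $(j,e)$ assign the point with the following coordinates:

- $1\{j=i\}-1\{j=1\}$, for $2\le i\le k$;
- $k\,1\{(j,e)=(i,1)\}$, for $1\le i\le k$;
- $1\{(j,e)\in C\}-1\{j=1\}$, for each clause $C$.

These $m=2k$ points are distinct.

Suppose that a convex combination with weights $\lambda_{je}$ is a lattice point, and write $\lambda_j=\lambda_{j0}+\lambda_{j1}$. The first group of coordinates shows that $\lambda_i-\lambda_1\in\{-1,0,1\}$ for all $i$. Hence either some $\lambda_j$ equals one, or all equal $1/k$.

In the first case the point lies on one of $k$ segments. By the second group of coordinates, each segment has at most $k+1$ lattice points.

In the second case, $k\lambda_{j1}\in\{0,1\}$ defines a truth assignment. The coordinate of a clause with $t$ true literals is $(t-1)/k$, which is an integer exactly when $t=1$. These lattice points therefore correspond bijectively to satisfying assignments.

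It follows that $H\le\log\{k(k+1)\}$ if the instance is unsatisfiable. If it is satisfiable, the unused variables give $H\ge(k/2)\log2>0.34k$.

Apply Proposition 4.1 with $N=m$, $\delta=1$ and $\varepsilon=d/100$. Here $d=2k+b\le5k/2$ is the dimension after the apex is added. The data sets have $n\le8k\le4d$ and $R\le k\le d$. We obtain $v\le0.3k+O(\sqrt k)$ in the unsatisfiable case, and $v\ge0.34k-1$ in the satisfiable case. This decides the instance when $k$ is large. Since $d=O(a+b)$, both claims follow. □

*Proof of Corollary 4.1.* The problem $\mathrm{IP}_k$, with $k$ part of the input, belongs to NP. If NP $\subseteq$ BPP, Theorem 3.2 therefore gives the required algorithm. Conversely, use such an algorithm in the proof of Theorem 4.1, with $1/\beta$ equal to three times the bound on the number of calls. □

*Proof of Theorem 4.2.* Take a 3-CNF formula with $N_0$ variables, where $N_0$ is large. Put $r=\lceil\sqrt{N_0/40}\,\rceil$ and $k=40r$. After padding, split the variables into $k$ blocks of $r$ bits. An assignment is then a vector $x\in\mathbb K^k$, where $\mathbb K$ is the field with $2^r$ elements.

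*Step 1: encoding the formula.* Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb K$. For $a\in\mathbb F_2^k$, define
$$E_x(a)=\sum_{j=1}^ka_j\,(x_j,\alpha_jx_j,\alpha_j^2x_j)\in\mathbb K^3 .$$
If $a$ has exactly three nonzero entries, then $E_x(a)$ determines the three corresponding blocks of $x$, because the Vandermonde matrix is invertible. Define sets $A_a\subseteq\mathbb K^3$ as follows.

- $A_0=\{0\}$, and $A_{e_j}=\{(\xi,\alpha_j\xi,\alpha_j^2\xi):\xi\in\mathbb K\}$.
- If $a$ has three nonzero entries, $A_a$ consists of the values $E_x(a)$ for which $x$ satisfies every clause whose variables lie in those three blocks.
- For all other $a$, $A_a=\mathbb K^3$.

Suppose that $M:\mathbb F_2^k\to\mathbb K^3$ is affine over $\mathbb F_2$ and $M(a)\in A_a$ for all $a$. The first condition forces $M=E_x$ for some $x$. The second then forces $x$ to satisfy the formula, since each clause meets at most three blocks. Conversely, a satisfying $x$ has $E_x(a)\in A_a$ for all $a$.

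*Step 2: the points.* Let $G=\mathbb F_2^k\times\mathbb K^3\times\mathbb K$, regarded as a vector space over $\mathbb F_2$, and let
$$A=\{(a,u,\xi)\in G:u\in A_a\}.$$
To $g=(a,u,\xi)\in A$ assign the point with the following coordinates:

- $\chi(g)\in\{-1,1\}$, for each character $\chi$ of $G$;
- $1\{a=b\}-1\{a=0\}$, for each nonzero $b\in\mathbb F_2^k$.

These points are distinct. After a translation, their coordinates lie in $\{0,1,2\}$.

*Step 3: the lattice points of their hull.* A point of the hull corresponds to a PMF $\lambda$ on $A$. Its first group of coordinates is the Fourier transform $\widehat\lambda$, so different PMFs give different points.

Suppose that the point is integral. Then $\widehat\lambda$ takes values in $\{-1,0,1\}$. It is nonzero exactly on the subgroup $\Gamma$ of characters that are constant on the support of $\lambda$. On $\Gamma$ we have $\widehat\lambda(\chi)=\chi(g_0)$, for any $g_0$ in the support. By Fourier inversion, $\lambda$ is uniform on the affine subspace $W=g_0+\Gamma^\perp$, and $W\subseteq A$.

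The second group of coordinates shows that the marginal law of $a$ is either a point mass or uniform. In the first case, $W$ lies in one of $2^k$ fibres of dimension $4r$. There are at most $2^{k+4r(4r+1)}$ such subspaces. In the second case, $W$ projects onto $\mathbb F_2^k$, and so contains the graph of an affine map from $\mathbb F_2^k$ to $\mathbb K^3\times\mathbb K$. By Step 1, the formula is then satisfiable.

Conversely, let $x$ satisfy the formula. For each of the $2^{kr}$ linear maps $M':\mathbb F_2^k\to\mathbb K$, the graph of $(E_x,M')$ is a subspace contained in $A$. The uniform law on this graph gives a lattice point. Hence
$$H\le(16\log2)r^2+O(r)\ \text{ if the formula is unsatisfiable},\qquad H\ge(40\log2)r^2\ \text{ otherwise.}$$

*Step 4: conclusion.* Apply Proposition 4.1 with $N=m=|A|$, $\delta=1$ and $\varepsilon=r^2/3$. In the two cases we obtain $v\le26.2r^2+O(r)$ and $v\ge27.7r^2-1$, respectively. This decides satisfiability for large $r$.

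The data sets lie in $\{0,1,2\}^d$, where $d=2^{44r}+2^{40r}$. They have $n\le4m\le4d$ and $L=2^{O(r)}$. For a small absolute constant $c$, we have $c(\log d)^2\le r^2/3$. An algorithm as in the statement would therefore decide satisfiability in time $2^{o(r^2)}=2^{o(N_0)}$, contrary to ETH. □

*Proof of Theorem 4.3.* In the $k$-SUM problem we are given an integer $s\ge1$ and nonempty sets $A_1,\dots,A_k\subseteq\{1,\dots,s\}$, where $k\ge2$. We must decide whether $s\in A_1+\dots+A_k$. This problem is W[1]-hard with parameter $k$ (Downey and Fellows (1995)). We reduce it to finding $\varepsilon$-solutions in dimension $2k+1$. The time of the reduction, and the values of $L+\log(1/\varepsilon)$ that it uses, will be bounded by a polynomial in the input size that does not depend on $k$.

*Step 1: from sums to volumes.* Adjoin $-ks$ and $k^2s+1$ to every $A_j$. A sum that uses $k^2s+1$ exceeds $s$. A sum that uses $-ks$, but not $k^2s+1$, is negative. The answer is therefore unchanged.

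Let $U_j$ be the polygon with vertices $(a,a^2-ks(s+1))$, for $a\in A_j$. The chord from the vertex with $a=-ks$ to a vertex with $a>0$ meets the vertical axis at height $ks(a-s-1)$. This is negative for $a\le s$ and positive for $a=k^2s+1$. Hence the origin is interior to $U_j$.

Let $Q\subset\mathbb R^{2k}$ be the polar of $U_1\times\dots\times U_k$. It is the convex hull of the polar polygons, placed in complementary coordinate planes. Its $\sum|A_j|$ vertices can thus be computed in polynomial time. Its facets are given by $\langle u,x\rangle\le1$, where $u$ ranges over the vertices of the product.

Put $e=(1,0,1,0,\dots,1,0)$. Adding the point $\tau e$ to $Q$ adds a pyramid over each facet visible from that point. Therefore
$$V(\tau):=\mathrm{vol}\,\mathrm{conv}(Q\cup\{\tau e\})=\mathrm{vol}\,Q+\sum_uc_u\,(\tau\langle u,e\rangle-1)_+ ,$$
with all $c_u>0$. The numbers $\langle u,e\rangle$ are exactly the elements of $A_1+\dots+A_k$.

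Let $h=1/(4s^2)$. The interval $[1/s-h,1/s+h]$ contains the reciprocal of no integer other than $s$. Consequently,
$$V(1/s-h)-2V(1/s)+V(1/s+h)>0\quad\text{if and only if}\quad s\in A_1+\dots+A_k .$$

*Step 2: from volumes to estimation.* After clearing denominators, we need the volumes of three lattice polytopes $P$, each given as the convex hull of a list of points. The function $j\mapsto|jP\cap\mathbb Z^{2k}|$ is the Ehrhart polynomial of $P$. It has degree $2k$ and leading coefficient $\mathrm{vol}\,P$. It therefore suffices to count the lattice points of $jP$ for $1\le j\le2k+1$.

Apply Proposition 4.1 with $\delta$, $\varepsilon$ and $1/N$ of the form $2^{-O(L)}$, small enough that $|v-H|\le2^{-L-3}$. Since $|S|\le2^L$, the integer nearest to $e^v$ is $|S|$. This proves the first claim.

*Step 3: the bound under ETH.* We use the splitting argument of Pătraşcu and Williams (2010). Let $k=\lfloor(d-1)/2\rfloor$, and pad with a zero coordinate if $d$ is even. Take a one-in-three instance with $a$ variables and $b$ clauses, and split the variables into $k$ nearly equal groups.

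Encode each assignment to a group by the integer whose $i$th digit in base four is the number of literals of clause $i$ that it makes true. No carries occur when one integer from each group is added. The instance is therefore satisfiable exactly when some such sum has all $b$ digits equal to one.

Add one to each integer and $k$ to the target, and discard integers above the target. This gives a $k$-SUM instance of size $2^{a/k}\mathrm{poly}(a,b)$. For fixed $d\ge\max(6,1/c)$, an algorithm with exponent $cd$ would solve it in time $2^{Cca}\mathrm{poly}(a,b)$, where $C$ is absolute. This contradicts ETH when $c$ is small enough. □

## C Appendix: Algorithm

**Algorithm 1.** The method of Theorem 3.2. The input is the frequency table, $\varepsilon$ and $\beta$.

1. Set $\eta=\varepsilon/6$. Start the procedure of Theorem A.3 with $r=nL$ and $\rho=\eta$. Let $J$ be its step bound, and set $K=\lceil\eta^{-1}\log(3J/\beta)\rceil$.
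2. For each proposed vector $y_s$:
   - estimate $F(y_s)$ to within $\eta$, by Lemma 3.2;
   - draw $X_1,\dots,X_K$ approximately from $q_{y_s}$, by Lemma 3.2;
   - solve the linear program (1) at each $X_j$ to obtain $\lambda(X_j)$;
   - return the cut $g_s=K^{-1}\sum_j\lambda(X_j)-w$ to the procedure.
3. Output the $y_s$ with the least estimated value of $F$, together with the estimate of $\log Z(y_s)$.
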